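# A Tight Analysis of Path Following in the 1-Norm and p-Norm Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible interior-point methods for Linear Programming follow the central path inside a neighborhood defined by a norm. This work determines how many steps the choice of norm can cost. On a problem with $n$ variables, the fewest steps inside a $p$-norm neighborhood are compared with the fewest straight steps inside a $q$-norm neighborhood. The worst-case ratio is found up to a constant factor for all $1\le p\le q\le\infty$ and all fixed radii below 1, where for $p=q$ the radius is at least halved. With straight steps, the 1-norm costs a factor $\Theta(n)$ against the 2-norm and $\Theta(n^{5/4})$ against the infinity norm or the wide neighborhood. With polynomial arcs of fixed degree $k$ along which the duality gap is affine, the last factor becomes $\Theta(n^{1+1/(2k+2)})$. Halving the radius costs $\Theta(n^{|1-2/p|})$, which is bounded only for $p=2$. An algorithm with one exact step-length search per iteration attains the straight-step bounds for the 1-norm.

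**Keywords:** Interior-point methods · 1-norm neighborhood · Straight line complexity · Higher-order corrections

## 1 Introduction

Since the work of Karmarkar [4], interior-point methods (IPM) have been among the main tools for Linear Programming (LP). Path-following IPM reduce the duality gap while keeping the complementarity products close to their mean. A norm and a radius specify what "close" means, and hence the neighborhood of the central path in which the method may move.

The usual choices are the 2-norm, the infinity norm and its one-sided version, the wide neighborhood [14]. Teixeira and De Almeida [12] propose the 1-norm for a variant of Mehrotra's algorithm [6], state an $O(n^{3/2}|\log\epsilon|)$ bound, and raise the question of how this geometry compares with the classical ones. Bounds of that type do not answer the question, since the short-step method already takes $O(\sqrt n|\log\epsilon|)$ iterations in the 1-norm neighborhood (see Sect. 2). The neighborhoods have to be compared on the same problem.

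A suitable measure is the least number of segments of a polygonal path in the neighborhood, called its straight line complexity. It can be exponential [1]. Allamigeon, Dadush, Loho, Natura and Végh [2, Theorem 1.1] give an IPM in the 2-norm neighborhood of radius $\beta\le 1/6$ that needs $O(n^{3/2}\beta^{-1}\log(n/\beta))$ iterations per segment of any path in a fixed wide neighborhood. For the 1-norm neighborhood, taking $\beta$ of order $n^{-1/2}$, this yields the factor $O(n^2\log n)$. Dadush, Ma, Natura and Végh [3] show that the trust region method of [5] is optimal up to a constant among methods in the 2-norm neighborhood, and they give a faster method for the wide one.

In the present work the comparison is settled for all $1\le p\le q\le\infty$. Let $(\cdot)_+$ denote the positive part and put

$$\lambda=\Big(\frac1p-\frac12\Big)_++\Big(\frac12-\frac1q\Big)_+,\qquad \kappa=\min\Big\{2\lambda,\ 1+\frac{2\lambda-1}{2k+2}\Big\}.\tag{1}$$

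Fix two radii below 1, with the first at most half the second if $p=q$. It is proved that, in the worst case, each straight step in the $q$-norm neighborhood must be replaced by $\Theta(n^\kappa)$ arcs of degree $k$ in the $p$-norm neighborhood. The gap is required to be affine along each arc. There are three consequences.

- The 1-norm costs $\Theta(n^{5/4})$ against the wide neighborhood, and an explicit algorithm attains this factor. Its iteration bound is smaller than that of [2], although it works in a smaller neighborhood.
- Second-order arcs lower this cost to $\Theta(n^{7/6})$. No fixed degree lowers the cost $\Theta(n)$ against the 2-norm.
- Halving the radius can multiply the number of steps by $\Theta(n)$ in the 1-norm. The 2-norm is the only $p$-norm for which this factor stays bounded.

Several ingredients have precedents. Curvature integrals are used to count steps in [8,11]. The ideas that a straight segment selects a partition of the variables, and that the path then bends at only about $n$ scales, are from [2]; here they take the form of an energy estimate and a differential inequality. The constant speed of the central path appears in [9], the logarithmic form of the Newton step in [10], and the recursion for higher derivatives in [7]. Long steps based on a partition go back to [5,13], and separated scales are used for lower bounds in [1]. The case $p=q=2$ is closely related to [3], and no novelty is claimed for it.

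Section 2 introduces the notation and the algorithm. The upper bounds are proved in Sect. 3 and the matching lower bounds in Sect. 4. The last section contains the conclusions.

## 2 Preliminaries

Let $A$ have $n$ columns and full row rank, and consider

$$\text{(P)}\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\ \max\{b^Tu: A^Tu+v=c,\ v\ge0\}.$$

The set $\mathbb F^\circ$ of feasible pairs $z=(x,v)>0$ is assumed to be nonempty. Products, quotients and functions of vectors are taken componentwise. The vector of ones is $e$, $D_y=\operatorname{diag}(y)$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. A *sign vector* is an element of $\{-1,1\}^n$, and $\operatorname{sign}0=1$. With each $z\in\mathbb F^\circ$ are associated

$$\mu=\frac{x^Tv}{n},\qquad w=\frac{xv}{\mu},\qquad d=w-e,\qquad t=\tfrac12\ln\mu,\qquad \gamma=\tfrac12\ln\frac xv .$$

The gap $\mu$ is an affine function on $\mathbb F^\circ$, and $e^Td=0$. The central path consists of the points with $d=0$. There is one for each $t$, and its vector $\gamma$ is denoted by $\Gamma(t)$. For $0<\theta<1$, the $p$-norm and wide neighborhoods are

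$$\mathbb V_p(\theta)=\{z\in\mathbb F^\circ:\|d\|_p\le\theta\},\qquad \mathbb V_-(\theta)=\{z\in\mathbb F^\circ:d\ge-\theta e\}.$$

This is the standard normalization. In [12] the gap is divided by $n^2$ or $n^{3/2}$; summing the products shows that the neighborhood so defined is empty for $n\ge2$.

An *arc of degree $k$* is a polynomial curve of degree at most $k$ along which $\mu$ is affine in the parameter. Segments are the arcs of degree 1. An example of degree 2 is $z+\alpha\Delta z^a+\alpha^2\Delta z^c$, where $\Delta z^a$ is a predictor direction and $v\Delta x^c+x\Delta v^c=-\Delta x^a\Delta v^a$.

Given $\mu_0>\mu_1>0$, let $T^k_p(\theta)$ be the least number of arcs of degree $k$ in a continuous path in $\mathbb V_p(\theta)$ from a point of gap $\mu_0$ to a point of gap $\mu_1$. Write $T_p=T_p^1$, and define $T_-$ in the same way. Put

$$r=n^{-(1/p-1/2)_+},\qquad R=n^{(1/2-1/q)_+},\qquad \nu=\frac1{k+1}.$$

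Then $R/r=n^\lambda$, $\mathbb V_2(\theta r)\subseteq\mathbb V_p(\theta)$, and $\|d\|\le R$ on $\mathbb V_q(\theta')$. Unless stated otherwise, implied constants depend only on $k,p,q,\theta,\theta'$.

Let $z\in\mathbb V_1(\theta)$ with $\theta\le1/2$, and take a full Newton step with target $\mu^+=(1-\delta/\sqrt n)\mu$. Orthogonality of the scaled directions gives $\|\Delta x\Delta v\|_1\le\frac12\|(\mu^+e-xv)/\sqrt{xv}\|^2$, so

$$\|d^+\|_1\le\frac{\|d\|^2+\delta^2}{2(1-\theta)(1-\delta/\sqrt n)}.\tag{2}$$

Along the step the deviation stays in the convex hull of $0$, $d$ and $d^+$. The choice $\delta=\theta/2$ gives the short-step bound quoted above. The choice $\delta=0$ gives a centering step with $\|d^+\|_1\le\|d\|_1^2$.

For any $\gamma\in\mathbb R^n$, let $Q(\gamma)=2P-I$, where $P$ is the orthogonal projector onto $\exp(-\gamma)\ker A$. For any $(t,\gamma)$ there is a unique vector $h=h(t,\gamma)$ for which

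$$Z(t,\gamma)=\big(\exp(te+\gamma)(e+h),\ \exp(te-\gamma)(e-h)\big)$$

satisfies the equality constraints. Indeed, the primal constraints determine $(I-P)h$ and the dual ones determine $Ph$. Computing $h$ amounts to solving one Newton system.

*Algorithm EP* (extrapolate and project) uses $\theta\le1/2$ and $\beta=c_0\theta/\sqrt n$, where $c_0$ is a small absolute constant. It starts at any point of $\mathbb V_1(\theta)$ with gap $\mu_0$ and takes centering steps until $\|d\|\le\beta$. Then, while $\mu>\mu_1$, it computes the following.

1. The sign vector $\tilde\chi=\operatorname{sign}(Q(\gamma)e)$.
2. The largest $\ell\in[0,t-\frac12\ln\mu_1]$ for which $h=h(t-\ell,\gamma-\ell\tilde\chi)$ satisfies
$$\|h\|^2\le\beta/2,\qquad \min\{\ell,1\}\|h\|\le4\beta.\tag{3}$$
3. The next iterate $z^+=Z(t-\ell,\gamma-\ell\tilde\chi)$.

## 3 Convergence Analysis

The first two lemmas describe segments and the central path in the coordinates $(t,\gamma)$.

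**Lemma 1.** *For $z_0,z_1\in\mathbb F^\circ$ put $\ell=t_0-t_1$ and $w^\circ=\sqrt{w_0w_1}\cosh(\gamma_0-\gamma_1)/\cosh\ell$. Then $e^Tw^\circ=n$, and the vectors $w$ on the segment $[z_0,z_1]$ are*

$$\frac{\alpha_0^2w_0+\alpha_1^2w_1+2\alpha_0\alpha_1(\cosh\ell)\,w^\circ}{\alpha_0^2+\alpha_1^2+2\alpha_0\alpha_1\cosh\ell},\qquad \alpha_0,\alpha_1\ge0,\quad\alpha_0+\alpha_1=1.\tag{4}$$

*In particular, they are convex combinations of $w_0,w_1,w^\circ$. Moreover, for every $z\in\mathbb F^\circ$ the vector $\delta=\Gamma(t)-\gamma$ satisfies*

$$\sqrt w^{\,T}\cosh\delta=n,\qquad \sqrt w^{\,T}(\cosh\delta-e)=\tfrac12\|\sqrt w-e\|^2.\tag{5}$$

*Proof.* One has $x=\sqrt w\exp(te+\gamma)$ and $v=\sqrt w\exp(te-\gamma)$. Substituting in $(x_0-x_1)^T(v_0-v_1)=0$ gives $e^Tw^\circ=n$. Formula (4) belongs to the convex combination of $z_0,z_1$ with weights proportional to $\alpha_j\exp(-t_j)$. Taking $z$ and the central point of the same gap gives (5). ∎

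**Lemma 2.** *Let $\sigma=\Gamma'(t)$ and $Q=Q(\Gamma(t))$. Then $\sigma=Qe$, so $\|\sigma\|^2=n$, and*

$$Q'=QD_\sigma Q-D_\sigma,\qquad \sigma'=Q(\sigma^2-e),\qquad \sigma''=(3QD_\sigma Q-D_\sigma)(\sigma^2-e).$$

*Proof.* Differentiating the constraints shows that $e+\sigma$ is in the range of $P$ and $e-\sigma$ in its kernel. Hence $Qe=\sigma$. Differentiating $Py=y$ for $y=\exp(-\Gamma)y_0$, $y_0\in\ker A$, gives $P'P=-(I-P)D_\sigma P$. Together with $P'=P'P+PP'$, this is the formula for $Q'$. The other two follow by differentiating $\sigma=Qe$. ∎

For a vector $m$ and an interval $J=[t_1,t_0]$ of length $\ell$, define the *energy*

$$E(m,J)=\int_J\|\sigma-m\|^2dt=\ell(n+\|m\|^2)-2m^T\big(\Gamma(t_0)-\Gamma(t_1)\big).\tag{6}$$

It depends only on the endpoints, which allows a single segment to control it.

**Proposition 1.** *Consider a segment $[z_0,z_1]$ with $\ell=t_0-t_1>0$, and let $J=[t_1,t_0]$.*

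*(a) If it lies in $\mathbb V_-(\theta')$, some sign vector $\chi$ has $E(\chi,J)\le4nL$, where $L=\ln\frac4{1-\theta'}$.*

*(b) If it lies in $\mathbb V_q(\theta')$ and $\ell\ge1$, some sign vector $\chi$ has $E(\chi,J)=O(R^2)$.*

*(c) If it lies in $\mathbb V_q(\theta')$ and $\ell<1$, some vector $m$ has $\|m\|_\infty=O(1/\ell)$, $\|m^2-e\|=O(R/\ell^2)$ and $E(m,J)=O(R^2/\ell)$.*

*Proof.* Put $g=\gamma_0-\gamma_1$, $\delta_j=\Gamma(t_j)-\gamma_j$ and $\chi=\operatorname{sign}g$. By (6),

$$E(\chi,J)=2(n\ell-\|g\|_1)-2\chi^T(\delta_0-\delta_1).\tag{7}$$

Let $\bar w$ be the vector (4) for $\alpha_0=\alpha_1$. In all three cases $\bar w\ge(1-\theta')e$, and therefore

$$(1-\theta')\exp(\ell e-|g|)\le2(w_0+w_1).\tag{8}$$

Jensen's inequality applied to (8) gives $n\ell-\|g\|_1\le nL$. Applied to (5), it gives $\|\delta_j\|_1\le nL/2$. This proves (a).

Now let the segment lie in $\mathbb V_q(\theta')$. Define $\tau=\tanh\ell$, $m=\sinh g/\sinh\ell$ and $\eta=\cosh g/\cosh\ell-e$. By (4),

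$$e+\eta=\frac{\bar w+\big(\bar w-\frac12(w_0+w_1)\big)/\cosh\ell}{\sqrt{w_0w_1}}.$$

The deviations $d_0,d_1,\bar d$ have sum zero, Euclidean norm at most $R$, and entries in $[-\theta',\theta']$. By Taylor's formula, $\eta$ is a linear combination of them with bounded scalar coefficients, plus a remainder that is $O(d_0^2+d_1^2+\bar d^2)$ componentwise. Thus

$$\|\eta\|_\infty=O(1),\qquad\|\eta\|=O(R),\qquad |e^T\eta|=O(R^2).$$

The definitions also give

$$|\tau m|\le e+\eta,\qquad \tau^2(m^2-e)=2\eta+\eta^2.\tag{9}$$

By (5), $e^T(\cosh\delta_j-e)=O(R^2)$, and hence $\|\delta_j\|=O(R)$. Lemma 1, applied to the central point at $t_0$ and to $z_1$, gives

$$\sqrt{w_1}^{\,T}\big((e+\eta)\cosh\delta_0+\tau m\sinh\delta_0\big)=n.$$

Since $|\sinh y-y|\le\cosh y-1$, replacing $\cosh\delta_0$ by $e$ and $\sinh\delta_0$ by $\delta_0$ changes the left side by $O(R^2)$. Next, $e^T\sqrt{w_1}=n-\frac12\|\sqrt{w_1}-e\|^2$ and $\|\sqrt{w_1}-e\|\le R$. The Cauchy–Schwarz inequality therefore leaves $|\tau m^T\delta_0|=O(R^2)$. The same argument for $z_0$ and the central point at $t_1$ gives $|\tau m^T\delta_1|=O(R^2)$.

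In case (b), $\tau\ge\tanh1$. By (9), $\|m-\chi\|=\||m|-e\|\le\|m^2-e\|=O(R)$, so $|\chi^T\delta_j|=O(R^2)$. Also

$$2e^T(|m|-e)=e^T(m^2-e)-\||m|-e\|^2=O(R^2).$$

Consequently the vector

$$Y=\exp(|g|-\ell e)-e=\frac{\eta+\tau(|m|-e)}{1+\tau}$$

has $\|Y\|=O(R)$ and $|e^TY|=O(R^2)$. By (8), $1+Y_i\ge(1-\theta')/8$. Hence $n\ell-\|g\|_1=-\sum_i\ln(1+Y_i)=O(R^2)$, and (7) proves (b).

In case (c), $\tau=\Theta(\ell)$. Then (9) gives the two bounds on $m$, as well as $\|m\|^2=n+O(R^2/\ell^2)$. The quantity $y\sinh y$ is a convex function of $\cosh y$, with derivative $1+y\coth y$. Its tangent at $y=\ell$ yields

$$m^Tg\ge n\ell+(1+\ell\coth\ell)(\coth\ell)\,e^T\eta\ge n\ell-O(R^2/\ell).$$

Substituting these estimates and $\Gamma(t_0)-\Gamma(t_1)=g+\delta_0-\delta_1$ in (6) proves (c). ∎

The next result shows that, however long the interval is, the energy behaves as if it were confined to a set of length $O(n+E)$.

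**Proposition 2.** *Let $\chi$ be a sign vector, $a=\|\sigma-\chi\|$ and $E\ge\max\{1,E(\chi,J)\}$. Then*

$$\int_J(a^\nu+a)\,dt=O\big((n+E)^{1-\nu/2}E^{\nu/2}\big),$$

*with a constant depending only on $k$.*

*Proof.* Put $\xi=\sigma-\chi$, so that $\sigma^2-e=(2D_\chi+D_\xi)\xi$. By Lemma 2,

$$|a'|\le a(2+a).\tag{10}$$

Thus $a$ is either identically zero or positive, and only the second case needs proof.

Let $G=QD_\chi Q-D_\chi$. Then $\|G\|\le2$, and its Frobenius norm satisfies $\|G\|_F^2=-2\operatorname{tr}(D_\chi G)$. By Lemma 2,

$$\frac d{dt}\operatorname{tr}(QD_\chi)=\operatorname{tr}(D_\sigma G)\le-\tfrac12\|G\|_F^2+a\|G\|_F\le-\tfrac14\|G\|_F^2+a^2.$$

Since $|\operatorname{tr}(QD_\chi)|\le n$, it follows that

$$\int_J\|G\|^2dt\le8n+4E.\tag{11}$$

Lemma 2 also gives $\xi''=(2D_\chi+3G+3QD_\xi Q-D_\xi)(2D_\chi+D_\xi)\xi$. Because $aa''\ge\xi^T\xi''$,

$$a''/a\ge4-2a-(3\|G\|+4a)(2+a).\tag{12}$$

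Consider $H=a^{\nu-1}(1+a)^{-2}a'$. By (10), $|H|\le2$, and

$$\frac{H'}{a^\nu}=\frac1{(1+a)^2}\left[\frac{a''}a-\Big(1-\nu+\frac{2a}{1+a}\Big)\Big(\frac{a'}a\Big)^2\right].$$

Inserting (10) and (12) bounds the right side from below by a bounded continuous function of $(a,\|G\|)\in[0,\infty)\times[0,2]$, whose value at the origin is $4\nu$. So there are constants $c,C>0$ such that $H'\ge-Ca^\nu$ everywhere, and $H'\ge2\nu a^\nu$ outside

$$\mathcal B=\{t\in J:\max\{a,\|G\|\}>c\}.$$

By (11) and the energy bound, $\mathcal B$ has measure $O(n+E)$. Integration and Hölder's inequality give

$$2\nu\int_Ja^\nu dt\le4+(C+2\nu)\int_{\mathcal B}a^\nu dt\le4+(C+2\nu)|\mathcal B|^{1-\nu/2}E^{\nu/2}.$$

The inequality $a\le a^\nu+a^2$ completes the proof. ∎

This integral will be used to cut the path into pieces, on which the following estimates hold.

**Lemma 3.** *Let $J$ have length $\ell$, and suppose that $\int_J(a^\nu+a)\,dt\le\rho\le1$. Put $\bar\ell=\min\{\ell,1\}$ and $\bar a=\max_Ja$. Then*

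$$\bar\ell\bar a=O\Big(\int_Ja\,dt\Big),\qquad \bar\ell\bar a^\nu=O(\rho),\qquad \bar\ell^{\,k}\int_Ja\,dt=O(\rho^{k+1}).$$

*Proof.* By (10), $a$ changes by a factor of at most $\exp(3)$ on a subinterval of length $\bar\ell$ containing its maximizer. This gives the first two bounds. The third follows from $a\le\bar a^{k\nu}a^\nu$. ∎

The general upper bound can now be established.

**Theorem 1.** *Fix $k\ge1$, $1\le p\le q\le\infty$ and $\theta,\theta'\in(0,1)$, and let $\kappa$ be given by (1). Every problem and every pair $\mu_0>\mu_1>0$ satisfy $T_p^k(\theta)=O(n^\kappa)\,T_q(\theta')$. For $q=\infty$, $T_q$ may be replaced by $T_-$.*

*Proof.* Split the range of $t$ into at most $T_q(\theta')$ intervals (or $T_-(\theta')$ in the wide case), each covered by one segment of an optimal path. It suffices to join the central points at the ends of each interval by $O(n^\kappa)$ arcs in $\mathbb V_2(\theta r)$. The energy bounds of Proposition 1 remain valid on subintervals.

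*Short segments.* In case (c), let $K\ge R$ be an integer. Cut the interval into at most $2K$ pieces, each of length $\ell'\le\ell/K$ and energy $O(R^2/(\ell K))$. On a piece the increment of $\Gamma$ is $g=\ell'm+y$, where $\|y\|=O(R/K)$ by the Cauchy–Schwarz inequality. Hence $\|g\|_\infty=O(1)$ and

$$\|g^2-\ell'^2e\|\le\ell'^2\|m^2-e\|+2\ell'\|m\|_\infty\|y\|+\|y\|^2=O(R^2/K^2).$$

On bounded sets, $\cosh y$ is a Lipschitz function of $y^2$. By Lemma 1, the chord of the piece has deviation $O(R^2/K^2)$. Thus $K=O(R/\sqrt r)$ suffices, and $R/\sqrt r\le\min\{n^{2\lambda},n\}\le n^\kappa$.

In cases (a) and (b) there is a sign vector $\chi$ with energy $O(R^2)$. On a piece $J$ of length $\ell$, write the increment of $\Gamma$ as $\chi(\ell e+y)$. Then $\|y\|\le\int_Ja\,dt$ and $E(\chi,J)=-2e^Ty$. The chord has $w^\circ=\cosh y+\tau\sinh y$, where $\tau=\tanh\ell$. Its deviation is therefore at most $2\|y\|$ when $\|y\|\le1$. Two ways of cutting give the two terms of $\kappa$.

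*First cutting.* The identity $e^Tw^\circ=n$ reads

$$\sum_i\big(\cosh y_i-1+\tau(\sinh y_i-y_i)\big)=\tfrac\tau2E(\chi,J).$$

Each term is at least $\exp(-|y_i|)-1+|y_i|\ge\frac13\min\{y_i^2,|y_i|\}$. Hence $E(\chi,J)\le(\theta r)^2/6$ implies $\|y\|\le\theta r/2$. So $O(R^2/r^2)=O(n^{2\lambda})$ chords suffice.

*Second cutting.* Use pieces as in Lemma 3. If $\ell\ge1$, then $\|y\|=O(\rho^{k+1})$, and the chord is taken.

If $\ell<1$, interpolate the central path, as a function of $\mu$, at $k+1$ nodes that include both ends. The interpolant satisfies the equality constraints and has gap $\mu$, so it is an arc of degree $k$. To bound its error, let $X_j=\mu^jx^{(j)}/(j!\,x)$ and $V_j=\mu^jv^{(j)}/(j!\,v)$, with derivatives taken in $\mu$. Then $X_1=(e+\sigma)/2$ and $V_1=(e-\sigma)/2$, and for $j\ge2$

$$X_j+V_j=-\sum_{i=1}^{j-1}X_iV_{j-i},\qquad X_j^TV_j=0.$$

Here $\|X_1V_1\|\le a(1+a)$ and $\|X_1\|_\infty,\|V_1\|_\infty\le1+a$. By induction, $\|X_j\|,\|V_j\|=O(a(1+a)^{j-1})$ for $2\le j\le k+1$. On $J$, the gap and all coordinates of $x$ and $v$ change by bounded factors. The interpolation remainder formula and Lemma 3 thus bound the Euclidean norm of the relative error by

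$$O\big(\ell^{k+1}\bar a(1+\bar a)^k\big)=O\big((\ell\bar a^\nu)^{k+1}+(\ell\bar a)^{k+1}\big)=O(\rho^{k+1}).$$

In both situations the deviation is $O(\rho^{k+1})$, so $\rho$ can be a small constant multiple of $r^\nu$. Since $R^2\le n$, Proposition 2 bounds the number of pieces by $O(r^{-\nu}n^{1-\nu/2}R^\nu)=O(n^{1+\nu(\lambda-1/2)})$. ∎

For $p=k=1$, Algorithm EP attains this bound without knowing the path with which it is compared.

**Theorem 2.** *Fix $\theta\in(0,1/2]$. The segments joining consecutive iterates of Algorithm EP lie in $\mathbb V_1(\theta)$. For every $q\in[1,\infty]$ and $\theta'\in(0,1)$, the number of iterations is $O(n\sqrt R)\,T_q(\theta')$. It is also*

$$O\Big(n^{5/4}\ln\frac4{1-\theta'}\Big)\,T_-(\theta'),$$

*with a constant depending only on $\theta$.*

*Proof.* By (2), the initial centering stays in $\mathbb V_1(\theta)$ and takes $O(\log\log(n+2))$ steps.

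*The trajectory.* Suppose that $\|d\|\le\beta$. The next iterate has $w^+=(e-h^2)/(1-\|h\|^2/n)$, so $\|d^+\|\le\beta$ by (3). Moreover,

$$t^+=t-\ell-\varepsilon,\qquad\gamma^+=\gamma-\ell\tilde\chi+\operatorname{artanh}h,$$

where $0\le\varepsilon=-\frac12\ln(1-\|h\|^2/n)=O(\beta/n)$. For the segment $[z,z^+]$ this gives

$$w^\circ=\frac{\exp(\varepsilon)\cosh\ell}{\cosh(\ell+\varepsilon)}\,\sqrt w\,(e-\tilde\chi h\tanh\ell).$$

By (3), $\|w^\circ-e\|=O(\beta)$ with an absolute constant. For small $c_0$, Lemma 1 places the segment in $\mathbb V_2(\theta/\sqrt n)\subseteq\mathbb V_1(\theta)$.

*The progress.* Let $\chi$ be any sign vector and $J=[t-\ell,t]$. Suppose that $\int_J(\sqrt a+a)\,dt\le\rho=c\sqrt\beta$, where $c$ is a small absolute constant. It will be shown that $\ell$ passes the test (3). In particular $\ell=0$ passes, so the algorithm is well defined.

By (5), $\delta=\Gamma(t)-\gamma$ has $\|\delta\|\le\beta$. The reflection $Q(\gamma)$ fixes $\exp(\delta)(e+\sigma)$ and negates $\exp(-\delta)(e-\sigma)$, so

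$$Q(\gamma)(\cosh\delta+\sigma\sinh\delta)=\sinh\delta+\sigma\cosh\delta.$$

Hence $\|Q(\gamma)e-\sigma\|=O(\beta(1+a(t)))$. Since $\tilde\chi$ is a sign vector nearest to $Q(\gamma)e$,

$$\|\tilde\chi-\chi\|\le2a(t)+O\big(\beta(1+a(t))\big).$$

If $\tilde\chi\ne\chi$, the left side is at least 2, so $a(t)\ge1/2$ and $\|\tilde\chi-\chi\|\le3a(t)$. Lemma 3 then forces $\ell<1$. Thus $\ell\|\tilde\chi-\chi\|=O(\int_Ja\,dt)$ in all cases. The extrapolation error

$$y=\Gamma(t-\ell)-(\gamma-\ell\tilde\chi)=\delta-\int_J(\sigma-\tilde\chi)\,dt$$

therefore satisfies $\|y\|\le\beta+O(\rho)$ and, by Lemma 3, $\bar\ell\|y\|\le\beta+O(\rho^2)$.

Comparison with the central point at $t-\ell$ shows that $e+h-\exp(y)$ and $e-h-\exp(-y)$ are orthogonal. Equivalently, $\|h-\sinh y\|=\|\cosh y-e\|$, which gives $\|h\|\le2\|y\|$. For small $c$ and $c_0$, (3) follows.

*The count.* Split the range of $t$ as in Theorem 1, choose a sign vector for each interval, and cut the interval into pieces on which $\int(\sqrt a+a)\,dt\le\rho$. Each iteration reaches the end of its current piece, and $1/\rho=O(n^{1/4})$. By Propositions 1 and 2, the integral over one interval is $O(nL)$ in case (a) and $O(n^{3/4}\sqrt R)$ in case (b). In case (c) it is $O(\sqrt n)$ for any sign vector, because $a\le2\sqrt n$. Both bounds follow. ∎

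## 4 Tightness Analysis

The lower bounds use problems in which $\mathbb V_q(\theta')$ contains a whole ray, while the central path bends at many separated scales. Throughout this section $n$ is large. The following standard fact supplies the directions of the bends.

**Lemma 4.** *A subspace of $\mathbb R^N$ of dimension at least $N/2$ contains a unit vector $\phi$ with $\|\phi\|_\infty\le\sqrt{2/N}$.*

*Proof.* A vertex of its intersection with $[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$. Normalize it. ∎

Split the variables into a block $N$ of size $n_1=\lfloor n/2\rfloor$ and a block $B$ of size $n_2=n-n_1$. The construction has the following data.

- A vector $d^0\in\mathbb R^{n_1}$ with $l$ entries equal to $\delta=\theta'(2l)^{-1/q}$, $l$ entries equal to $-\delta$, and zeros elsewhere.
- Independent vectors $g_1,\dots,g_M\in\mathbb R^{n_1}$ orthogonal to $e+d^0$, where $M\le n/8$. Put $\mathcal G_j=\operatorname{span}\{g_1,\dots,g_j\}$.
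- Orthonormal vectors $f_1,\dots,f_M\in\mathbb R^{n_2}$ orthogonal to $e$, with $\|f_j\|_\infty\le\sqrt{2/n_2}$. They exist by Lemma 4.

For large $\Lambda$, let $S=\sum_j\Lambda^{-3j}f_jg_j^T$ and consider

$$\min\{e^Tx_N:\ x_B=e+Sx_N,\ x\ge0\},\qquad\mu_0=2\Lambda^{3M},\quad\mu_1=1.\tag{13}$$

The dual constraint is $v_N=e-S^Tv_B$. The ray given by $x_B=e$, $x_N=\mu(e+d^0)$, $v_B=\mu e$, $v_N=e$ is strictly feasible and has deviation $(0,d^0)$. Hence $T_q(\theta')=1$.

For a point of $\mathbb F^\circ$, put $\xi=x_N/\mu$, $\eta=v_B/\mu$ and $s_j=\mu\Lambda^{-3j}$. Then

$$x_B=e+\sum_j\alpha_jf_j,\quad v_N=e-\sum_j\beta_jg_j,\qquad\alpha_j=s_jg_j^T\xi,\quad\beta_j=s_jf_j^T\eta.\tag{14}$$

One has $e^Tx_B=n_2$, $(e+d^0)^Tv_N=n_1$ and $e^T\xi+e^T\eta=n$. Therefore $x_B,v_N,\xi,\eta,\alpha,\beta$ are bounded independently of $\Lambda$.

The $j$-th *window* is the range of gaps where $1/2\le s_j\le2$. A *limit point at $(j,s)$* is a limit of these six vectors along points of $\mathbb V_p(\theta)$, as $\Lambda\to\infty$ and $s_j\to s\in[1/2,2]$ with the other data fixed. At a limit point, $\|(x_B\eta,\xi v_N)-e\|_p\le\theta$, so $x_B,v_N,\xi,\eta$ are positive. By (14),

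$$g_i^T\xi=f_i^T\eta=0\ \ (i<j),\qquad\alpha_j=sg_j^T\xi,\quad\beta_j=sf_j^T\eta,\qquad\alpha_i=\beta_i=0\ \ (i>j).\tag{15}$$

The next lemma gives a condition under which no arc can skip a window.

**Lemma 5.** *Suppose that, for each $j$, no limit point at $(j,1)$ has $\alpha_j=\beta_j=0$. Then, for large $\Lambda$, every arc of degree $k$ in $\mathbb V_p(\theta)$ meets at most two windows.*

*Proof.* In this proof, constants may depend on all data except $\Lambda$. An arc that meets three windows covers the range $\Lambda^{-1}\le s_j\le\Lambda$ for some $j$. Along it, $\alpha_j$ and $\beta_j$ are polynomials in $s_j$ of degree at most $k$. They are bounded on this range, so their derivatives are $O(1/\Lambda)$ by Markov's inequality for polynomials. By (14) they are $O(1/\Lambda)$ at $s_j=\Lambda^{-1}$, and hence also at $s_j=1$. If such arcs existed for arbitrarily large $\Lambda$, compactness would give an excluded limit point. ∎

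For $p\ge2$, the small entries of $d^0$ are pooled into bends of constant size.

**Proposition 3.** *Let $2\le p\le q$ and $q>2$, with $\theta\le\theta'/2$ if $p=q$. Some problem (13) has $T_p^k(\theta)=\Omega(n^{1-2/q})$.*

*Proof.* Take $l=\lfloor n_1/4\rfloor$. For large $n$, the hypotheses give $\theta(2l)^{-1/p}\le\delta/2$. Let $g_0$ equal $1-\delta$ where $d^0>0$, $-(1+\delta)$ where $d^0<0$, and zero elsewhere. It is orthogonal to $e+d^0$.

Put $\delta'=(1-\theta')\delta$ and $M=\lfloor l\delta'^2/256\rfloor$. Choose $M$ disjoint pairs $(j^+,j^-)$ of indices outside the support of $d^0$. With $e_i$ denoting a coordinate vector, set

$$g_j=e_{j^+}-e_{j^-}+\frac4{l\delta'}\,g_0 .$$

Suppose that a limit point at $(j,1)$ has $\alpha_j=\beta_j=0$, and write $w=\xi v_N$. Positivity of $v_N$ on the pairs gives $|\beta_i|<1$ for all $i$. So $v_N=e-\tau g_0$ on the support of $d^0$, with $|\tau|\le4M/(l\delta')\le\delta'/64$. On that support $|\xi_i-w_i|\le8|\tau|$. Hölder's inequality now gives

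$$g_0^T\xi\le-2l\delta+(1+\theta')(2l)^{1-1/p}\theta+32l|\tau|\le-l\delta'/2.$$

Since $g_j^T\xi=0$, it follows that $\xi_{j^+}-\xi_{j^-}\ge2$. But $v_N$ equals 1 on this pair, so both entries of $\xi$ lie in $[1-\theta,1+\theta]$, a contradiction. Lemma 5 gives $T_p^k(\theta)\ge M/2=\Omega(n^{1-2/q})$. ∎

For $p<2$, each bend must be spread over many coordinates, so that a deviation of bounded $p$-norm cannot cancel it.

**Proposition 4.** *Let $1\le p<2$ and $p\le q$, with $\theta\le\theta'/2$ if $p=q$. Some problem (13) has $T_p^k(\theta)=\Omega(n^\kappa)$.*

*Proof.* Let $p'$ be the exponent conjugate to $p$, and put $\theta_1=\theta+2\theta^2$.

*The parameters.* If $q>2$, take $l=\lfloor n_1/4\rfloor$. If $q\le2$, take a constant $l$ for which

$$\|d^0\|_p=\theta'(2l)^{1/p-1/q}>\theta_1.$$

This is possible also for $p=q$, since then $\theta<1/2$ and $\theta_1<2\theta\le\theta'$. In both cases $R_0=\|d^0\|=\Theta(R)$. With constants $c_1\le1/12$ and $C_1$ to be chosen in this order, put

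$$\varepsilon=\max\Big\{C_1r,\ \frac{R_0}{4\sqrt n}\Big\},\qquad M=\big\lfloor(c_1R_0/\varepsilon)^2\big\rfloor.$$

Then $M\le n/8$ and $\varepsilon/R_0\to0$, and $\varepsilon\le1/4$ for large $n$.

*The vectors $g_j$.* Suppose that $\mathcal G_{j-1}$ has been constructed. Let $\bar v$ maximize $\sum_i\ln v_i$ over the positive points of $e+\mathcal G_{j-1}$. This set is bounded because $\mathcal G_{j-1}\perp e+d^0$. Put

$$U=\mathcal G_{j-1}/\bar v,\qquad\omega=(e+d^0)\bar v-e.$$

Optimality gives $e\perp U$. Orthogonality of $\mathcal G_{j-1}$ to $e+d^0$ then gives $\omega\perp U$ and $\omega\perp e$. By Lemma 4, choose a unit vector $\phi$ orthogonal to $U$, $e$ and $\omega$, with $\|\phi\|_\infty\le\sqrt{2/n_1}$. Define

$$\hat g=\vartheta\phi+\varepsilon\Big(\frac e{n_1}-\frac\omega{\|\omega\|^2}\Big),\qquad g_j=\bar v\hat g,$$

where $\vartheta\in[0,1]$ makes $\|\hat g\|=1$. This is possible when $\|\omega\|\ge R_0/2$, which is verified inductively below. By construction,

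$$\hat g\perp U,\qquad e^T\hat g=\varepsilon,\qquad (e+d^0)^Tg_j=(e+\omega)^T\hat g=0.$$

The next maximizer has the form $\bar v(e+y)$ with $y\in U+\mathbb R\hat g$, so $e^Ty\le\varepsilon\|y\|$. From $y_i-\ln(1+y_i)=y_i^2\int_0^1s(1+sy_i)^{-1}ds$ and $y_i\le\|y\|$ one obtains

$$\sum_i\ln(1+y_i)\le(\varepsilon-1)\|y\|+\ln(1+\|y\|)\le-\varepsilon-\ln(1-\varepsilon)\le\varepsilon^2.$$

Thus every maximizer constructed has $\sum_i\ln\bar v_i\le M\varepsilon^2\le c_1^2R_0^2$. Optimality also gives $\sum_i(1/\bar v_i-1)=0$. Use the inequality $1/s-1+\ln s\ge\frac29\min\{|s-1|,\frac12\}^2$. It shows that $\psi=\min\{2|\bar v-e|,e\}$ has $\|\psi\|\le5c_1R_0$.

Whenever $\psi_i<1$, one has $|\omega_i-d^0_i|\le\psi_i$. Since $|d_i^0|<1$, it follows that $|d^0|\le|\omega|+\psi$, so $\|\omega\|\ge R_0/2$. This closes the induction.

*The dual norm of $\hat g$.* For small $c_1$ there is a constant $c_2>0$ with

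$$\theta_1\|\omega\|_{p'}/\|\omega\|^2\le1-c_2.$$

For $q>2$ this holds because $\|\omega\|_{p'}\le\|\omega\|$ and $R_0\to\infty$. For $q\le2$ one has $R_0<1$, so $\|\omega-d^0\|_{p'}\le\|\omega-d^0\|\le5c_1R_0$. The claim then follows from $\|d^0\|_{p'}/\|d^0\|^2=1/\|d^0\|_p<1/\theta_1$, since the norms of $d^0$ do not depend on $n$.

The other two terms of $\hat g$ have $p'$-norm $O(r)$, with a constant independent of $C_1$. For large $C_1$, therefore,

$$\theta_1\|\hat g\|_{p'}<\varepsilon,\qquad\|\hat g\|_{p'}+\|f_j\|_{p'}=O(r+\varepsilon/R_0)=O(r).\tag{16}$$

*The limit points.* Take a limit point at $(j,s)$, with $\bar v,U,\hat g$ from stage $j$. Set

$$y=(x_B,v_N/\bar v)-e,\qquad\zeta=(\eta,\bar v\xi)-e,\qquad f=(f_j,0),\qquad g=(0,\hat g).$$

The deviation is $d=y+\zeta+y\zeta$. Let $\mathcal U=\operatorname{span}\{f_1,\dots,f_{j-1}\}\times U$. The vectors $f,g$ are orthonormal and orthogonal to $\mathcal U$. By (15),

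$$\zeta\perp\mathcal U,\qquad y\in\alpha_jf-\beta_jg+\mathcal U,\qquad\alpha_j=s(\varepsilon+g^T\zeta),\qquad\beta_j=sf^T\zeta.$$

Hence $y^T\zeta=\varepsilon\beta_j$, and $\pi=y+\zeta$ satisfies

$$f^T\pi=\alpha_j+\beta_j/s,\qquad g^T\pi=\alpha_j/s-\beta_j-\varepsilon.\tag{17}$$

If $y_i$ and $\zeta_i$ have the same sign, both are at most $|d_i|$ in absolute value, because both exceed $-1$. The positive entries of $y\zeta$ thus sum to at most $\|d\|^2\le\theta^2$. Consequently,

$$\|\pi\|_p\le\|d\|_p+\|y\zeta\|_1\le\theta_1+\varepsilon|\beta_j|.\tag{18}$$

If $\alpha_j=\beta_j=0$, then (17) and (18) give $\varepsilon\le\theta_1\|\hat g\|_{p'}$, contrary to (16). So Lemma 5 applies.

In general, (17) gives $|\beta_j|\le\varepsilon+2\|\pi\|\le\varepsilon+2\|\pi\|_p$. Together with (18) and $\varepsilon\le1/4$, this yields $\|\pi\|_p\le7$. Solving (17) for $\alpha_j$ now gives

$$\Big|\alpha_j-\frac{\varepsilon s}{1+s^2}\Big|\le7\big(\|f_j\|_{p'}+\|\hat g\|_{p'}\big)=O(r).\tag{19}$$

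*The count.* By compactness, for large $\Lambda$ the bound (19), with 8 in place of 7 and $s=s_j$, holds at every point of $\mathbb V_p(\theta)$ in window $j$.

Fix a closed subinterval of $[1/2,2]$ on which the derivative of order $k+1$ of $s/(1+s^2)$ does not vanish. Suppose that an arc covers a length $\ell>0$ of this subinterval. Along the arc, $\alpha_j$ is a polynomial in $s_j$ of degree at most $k$. A finite difference of order $k+1$ in (19) therefore gives $\varepsilon\ell^{k+1}=O(r)$.

Each window thus meets $\Omega((\varepsilon/r)^\nu)$ arcs, and Lemma 5 gives

$$T_p^k(\theta)=\Omega\big(M(\varepsilon/r)^\nu\big).$$

If $\lambda\le1/2$, then $\varepsilon=\Theta(r)$ and $M=\Theta(n^{2\lambda})$. If $\lambda>1/2$, then $\varepsilon/r=\Theta(n^{\lambda-1/2})$ and $M=\Theta(n)$. Both cases give $\Omega(n^\kappa)$. ∎

The upper and lower bounds combine into the main result.

**Theorem 3.** *Fix $k\ge1$, $1\le p\le q\le\infty$ and $\theta,\theta'\in(0,1)$, with $\theta\le\theta'/2$ if $p=q$. Let $\kappa$ be given by (1). Then, as $n\to\infty$,*

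$$\sup\frac{T_p^k(\theta)}{T_q(\theta')}=\Theta(n^\kappa),$$

*where the supremum is over all problems with $n$ variables and $\mathbb F^\circ\neq\emptyset$, and all $\mu_0>\mu_1>0$. For $q=\infty$, the same holds with $T_-$ in place of $T_q$.*

*Proof.* The upper bound is Theorem 1. For $p=q=2$ one has $\kappa=0$, and a sufficiently short range of gaps gives the ratio 1. Propositions 3 and 4 cover the remaining cases, since (13) has $T_q(\theta')=1$. The last claim follows from $\mathbb V_\infty(\theta')\subseteq\mathbb V_-(\theta')$. ∎

## 5 Conclusions

Under the hypotheses of Theorem 3, the worst-case cost of replacing one norm neighborhood by another depends on the two norms through a single number. That number is $n^\lambda$, the Euclidean circumradius of the larger unit ball divided by the Euclidean inradius of the smaller.

The 1-norm is therefore the most expensive of the $p$-norms in this comparison, and it does not lie between the 2-norm and the infinity norm. With straight steps it costs $\Theta(n)$ against the former and $\Theta(n^{5/4})$ against the latter. Algorithm EP attains both factors, and no method whose segments stay in a fixed 1-norm neighborhood of radius below 1 can improve their order. Arcs of higher fixed degree reduce the exponent exactly when $\lambda>1/2$.

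These results count steps. The arithmetic cost of the step-length search in Algorithm EP has not been analyzed, whereas the iterations of [2] are strongly polynomial. The problems (13) have widely separated scales, and no bound on their encoding length has been given. It remains open whether the same ratios occur for transportation and assignment problems, the applications that motivate [12].
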